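# Adaptive Control Allocation without an Ideal Parameter: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how a projection-based adaptive control allocator behaves when its projection set contains no ideal parameter. The loss of actuator effectiveness is constant and unknown, actuator dynamics are neglected, and each actuator has its own compact convex projection set with nonempty interior. Without disturbances, the worst-case ultimate value of the filtered allocation error over bounded measurable commands has three possible behaviors as the adaptation gain $\gamma$ grows. It is zero if one admissible parameter serves all commands. It is of exact order $\gamma^{-1/3}$ if each command is served by some admissible parameter but no parameter serves them all. Otherwise it stays bounded away from zero. When the middle case holds with a margin and the commands have a bounded $k$th derivative, the exact exponent is $(2k+1)/(4k+3)$. Element-wise projection excludes the middle case. Projection onto the set of all saturation-free parameters makes the error vanish as $\gamma\to\infty$ for every fault under which the command set remains physically attainable.

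## Nomenclature

| Symbol | Meaning |
|---|---|
| $\theta,\ \theta_j$ | Adaptive parameter matrix and its $j$th column |
| $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_m$ | Projection set |
| $\Omega_u,\ \Omega_v$ | Admissible actuator inputs and virtual commands |
| $\Omega_\theta$ | Parameters that never saturate an actuator |
| $\mathcal K$ | Weighted allocation error matrices generated by $\mathcal C$ |
| $\mathcal E_k(\gamma)$ | Worst-case ultimate error for commands of smoothness $k$ |
| $\sigma_k$ | The exponent $(2k+1)/(4k+3)$ |

## 1 Introduction

An over-actuated system needs a rule that converts a virtual command $v$ into actuator inputs $u$. The rule may be a generalized inverse, an online optimization or a differential equation [2]. Linear rules are simple, but in general they cannot reach every command that the actuators can produce [3]. When actuator effectiveness is uncertain, the rule can be adapted online [4].

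Tohidi, Yildiz and Kolmanovsky [1] adapt a linear rule $u=\theta^Tv$ and prevent saturation by confining $\theta$ to a box. Rate limits are added in [5]. After a fault, the box may contain no *ideal parameter*, meaning a single matrix that allocates all commands exactly. Theorem 2 of [1] treats this situation, but its error bound does not tend to zero as the adaptation gain grows, even without disturbances.

Error bounds that do vanish with the gain are known when an ideal parameter lies in the projection set. Cao and Hovakimyan [6] obtain the order $\gamma^{-1/2}$ for ideal parameters with a bounded derivative. Rodrigues and Oliveira [7] obtain this order under output feedback and matched disturbances, and give examples that attain it. Their controller descends from binary adaptive control [8], where projection and a high gain imitate a relay.

This paper asks whether the allocator needs an ideal parameter at all. Its parameter can move as the command changes, so it might suffice that each command have a parameter of its own. We call this *pointwise matching*. The bounds above do not apply, since such a parameter may have to change arbitrarily fast, for instance when the command passes near the origin.

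For the model of [1] without disturbances, we prove that pointwise matching is necessary and sufficient for the worst-case filtered error to vanish as $\gamma\to\infty$. If there is no ideal parameter, the rate is exactly $\gamma^{-1/3}$, for every actuator geometry. With a matching margin, smoother commands give the exact exponents $3/7,\ 5/11,\dots$, all below $1/2$. To our knowledge, neither the criterion nor these exponents have been reported before.

The upper bound compares the adaptive law with a parameter chosen in hindsight, as in online gradient descent [9]. It uses a norm adapted from the constructions of Graf [10] and Yafaev [11] in many-body scattering. The lower bound uses the area effect of fast oscillations [12], a theorem of Fort [13], and Moore's argument on flat bilinear forms [14].

Section 2 contains two geometric lemmas, and Section 3 proves the error bounds. Section 4 compares projection sets, Section 5 closes the outer loop, and Section 6 gives an example. Section 7 summarizes the results.

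## 2 Background

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The orthogonal projector onto a subspace $L$ is $\pi_L$.

Let $\mathcal C_j\subset\mathbb R^r$ be compact and convex with nonempty interior. We write $\mathrm{Proj}(\theta_j,Y)$ for the Euclidean projection of $Y$ onto the tangent cone of $\mathcal C_j$ at $\theta_j$. Projections with a tolerance are treated in Remark 2. A solution of $\dot\theta_j=\mathrm{Proj}(\theta_j,Y)$ remains in $\mathcal C_j$, and $n_j=Y-\dot\theta_j$ satisfies

$$
n_j^T(\theta_j-\phi_j)\ge0\quad\text{for all }\phi_j\in\mathcal C_j,\qquad \|\dot\theta_j\|\le\|Y\|. \tag{1}
$$

The first lemma gives a nearly Euclidean norm that is flat across prescribed hyperplanes.

**Lemma 1.** Let $c_1,\dots,c_m\in\mathbb R^r$ and $0<\beta\le1/2$. There are $\mu\in(0,\beta]$ and a norm $\Phi$ with $\|z\|\le\Phi(z)\le\frac32\|z\|$ such that, for each $z$ with $\Phi(z)=1$, some vector $p$ satisfies:

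(a) $p^Tz=1$, and $p^Ty\le\Phi(y)$ for all $y$;

(b) $1\le\|p\|\le3/2$ and $\|p-z\|\le2\beta$;

(c) for each $j$, either $c_j^Tp=0$ or $\mathrm{sign}(c_j^Tp)\,c_j^Tz\ge\mu\|c_j\|$.

**Proof.** Discard zero vectors and normalize the others. Let $\mathcal L$ consist of $\mathbb R^r$ and all intersections of the hyperplanes $c_j^\perp$. Let $\chi\in(0,1]$ be a lower bound for the nonzero numbers $\|\pi_Lc_j\|$, $L\in\mathcal L$. Put $\nu_0=0$ and $\nu_i=\beta(\chi/4)^{r-i}$ for $1\le i\le r$, and define

$$
\Phi(z)=\max_{L\in\mathcal L}\frac{\|\pi_Lz\|}{\sqrt{1-\nu_{\mathrm{codim}\,L}^2}} .
$$

This is a norm with the stated bounds. Suppose that $\Phi(z)=1$ and that the maximum is attained at $L$, of codimension $i<r$. Then $\|z\|\le1$ and $\|\pi_Lz\|^2=1-\nu_i^2$, so $\|z-\pi_Lz\|\le\nu_i$.

Take $p=\pi_Lz/(1-\nu_i^2)$. The Cauchy–Schwarz inequality gives (a). The identities $\|p\|=(1-\nu_i^2)^{-1/2}$ and $p-\pi_Lz=\nu_i^2p$ give (b).

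If $c_j^Tp\ne0$, then $L'=L\cap c_j^\perp$ has codimension $i+1$, and

$$
\frac{(c_j^T\pi_Lz)^2}{\|\pi_Lc_j\|^2}=\|\pi_Lz\|^2-\|\pi_{L'}z\|^2\ge\nu_{i+1}^2-\nu_i^2\ge(\nu_{i+1}-\nu_i)^2 .
$$

Hence $\mathrm{sign}(c_j^Tp)\,c_j^Tz\ge\chi(\nu_{i+1}-\nu_i)-\nu_i\ge\chi\nu_{i+1}/2$. This proves (c) with $\mu=\chi\nu_1/2$. ∎

For a compact set $\mathcal K\subset\mathbb R^{r\times r}$ and a skew-symmetric matrix $J$, define

$$
\mathcal G(J)=\{E\in\mathcal K:\ \langle EJ,F\rangle\ge0\ \text{ for all }F\in\mathcal K\}. \tag{2}
$$

We use Fort's theorem [13]: an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is lower semicontinuous on a dense set.

**Lemma 2.** If $0\notin\mathcal K$, there are a skew-symmetric $J$ and a unit vector $\xi$ such that $E\xi\ne0$ for every $E\in\mathcal G(J)$.

**Proof.** Suppose instead that, for every $J$ and every $\xi$, some element of $\mathcal G(J)$ annihilates $\xi$. Then $\mathcal G$ has nonempty values. It has a closed graph and takes values in $\mathcal K$, so it is upper semicontinuous. Fix a point $J$ at which it is lower semicontinuous.

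Let $E,F\in\mathcal G(J)$ and let $J'$ be skew-symmetric. Choose $E_t\in\mathcal G(J+tJ')$ with $E_t\to E$ as $t\downarrow0$. By (2),

$$
\langle E_t(J+tJ'),F\rangle\ge0,\qquad \langle E_tJ,F\rangle=-\langle FJ,E_t\rangle\le0 .
$$

Subtracting and letting $t\downarrow0$ gives $\langle EJ',F\rangle\ge0$. The same holds for $-J'$, so $E^TF$ is orthogonal to all skew-symmetric matrices. By bilinearity,

$$
E^TF=F^TE\qquad\text{for all }E,F\in\mathcal S:=\mathrm{span}\,\mathcal G(J). \tag{3}
$$

The rest is the regular-element argument of [14]. Choose a unit vector $\xi$ that maximizes $\dim\mathcal S\xi$, and a basis $F_1\xi,\dots,F_q\xi$ of $\mathcal S\xi$ with $F_i\in\mathcal S$. Take $E\in\mathcal G(J)$ with $E\xi=0$, and any vector $y$.

If $Ey\notin\mathcal S\xi$, then the $q+1$ vectors $F_i(\xi+ty)$ and $E(\xi+ty)=tEy$ are independent for small $t\ne0$. This contradicts maximality, so $Ey\in\mathcal S\xi$. On the other hand, (3) gives $(F\xi)^TEy=(E\xi)^TFy=0$ for all $F\in\mathcal S$. Thus $Ey=0$ for every $y$, and $E=0$. This contradicts $0\notin\mathcal K$. ∎

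## 3 Adaptive Control Allocation without an Ideal Parameter

Following [1], consider the plant

$$
\dot x=Ax+B_v(B\Lambda u+\bar d). \tag{4}
$$

Here $B=[b_1,\dots,b_m]\in\mathbb R^{r\times m}$ is known, and $\Lambda=\mathrm{diag}(\lambda_j)$ is constant and unknown, with $0\le\lambda_j\le1$. The actuator limits define $\Omega_u=\prod_j[-u_{\max,j},u_{\max,j}]$, with $u_{\max,j}>0$. The command $v$ takes values in a compact convex set $\Omega_v=-\Omega_v$ with nonempty interior.

The allocator is

$$
u=\theta^Tv,\qquad \dot e=A_me+B\Lambda u+\bar d-v,\qquad 
\dot\theta_j=\gamma\,\mathrm{Proj}\big(\theta_j,-v\,e^TPb_j\big), \tag{5}
$$

where $\theta(0)\in\mathcal C=\prod_j\mathcal C_j$, $P=P^T>0$ and $A_m^TP+PA_m<0$. The closed loop reference model of [1] only changes $A_m$, so it is included. The signal $e$ is the filtered allocation error. Solutions are absolutely continuous, and they exist for bounded measurable inputs because normal cones are maximal monotone [15].

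Set $z=P^{1/2}e$, $c_j=P^{1/2}b_j$ and $\tilde A=P^{1/2}A_mP^{-1/2}$. Choose $a>0$ with $z^T\tilde Az\le-a\|z\|^2$, and define

$$
E(\theta)=P^{1/2}(B\Lambda\theta^T-I_r),\qquad \mathcal K=\{E(\theta):\theta\in\mathcal C\}.
$$

The set $\mathcal K$ is compact and convex, and (5) becomes

$$
\dot z=\tilde Az+E(\theta)v+P^{1/2}\bar d,\qquad \dot\theta_j=-\gamma(c_j^Tz)v-n_j. \tag{6}
$$

**Definition 1.** The allocator is *matched* if $0\in\mathcal K$, that is, if $\mathcal C$ contains an ideal parameter. It is *pointwise matched* if $0\in\mathcal Kv$ for every $v\in\mathbb R^r$. It is *strictly pointwise matched* if, for some $\delta>0$, each set $\mathcal Kv$ contains the ball of radius $\delta\|v\|$ about the origin.

**Definition 2.** Fix $N>0$. The class $\mathcal V_0$ consists of all measurable commands with values in $\Omega_v$. For $k\ge1$, the class $\mathcal V_k$ consists of those for which $v^{(k-1)}$ is Lipschitz with constant $N$. With $\bar d=0$ and $e(0)=0$, put

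$$
\mathcal E_k(\gamma)=\sup_{v\in\mathcal V_k}\ \limsup_{t\to\infty}\|e(t)\|,\qquad \sigma_k=\frac{2k+1}{4k+3}.
$$

**Theorem 1.** Let $e(0)=0$.

(a) Suppose that the allocator is pointwise matched and $\|P^{1/2}\bar d(t)\|\le\bar L$. For all $v\in\mathcal V_0$, $\gamma>0$ and $t\ge0$,

$$
\|P^{1/2}e(t)\|\le 3\bar L/a+C_0\gamma^{-1/3}, \tag{7}
$$

where $C_0$, defined in the proof, does not depend on $\gamma$, $v$, $\theta(0)$ or $\Lambda$.

(b) Suppose that it is strictly pointwise matched, $\bar d=0$ and $k\ge1$. There is $C_k$ such that $\|e(t)\|\le C_k\gamma^{-\sigma_k}$ for all $v\in\mathcal V_k$, $\gamma\ge1$ and $t\ge0$.

**Proof.** Take $\delta=0$ in case (a) and $\bar L=0$ in case (b). Let $D$ be the largest diameter of the sets $\mathcal C_j$. Apply Lemma 1 with $\beta=a/(9\|\tilde A\|)$.

It suffices to bound $R=\Phi(z(t))$ at times $t$ where $R=\max_{[0,t]}\Phi(z)>0$. Fix such a time, and let $p$ correspond to $z(t)/R$ in Lemma 1. The length of the path $z$ on $[0,t]$ is at least $2R/3$. Hence there is an interval $I=[t-T,t]$ with

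$$
\int_I\|\dot z\|=\mu R/2. \tag{8}
$$

On $I$ we have $\|z-Rp\|\le3\beta R$, and therefore

$$
p^T\tilde Az\le-aR+\tfrac92\beta\|\tilde A\|R=-aR/2. \tag{9}
$$

For $\tau\in I$, put $V(\tau)=\int_\tau^tv$. By Definition 1, there is $\phi\in\mathcal C$, depending on $\tau$, with $p^TE(\phi)V(\tau)\le-\delta\|V(\tau)\|$. Consequently,

$$
\int_\tau^tp^TE(\theta)v\le-\delta\|V(\tau)\|+\sum_j\lambda_j\,c_j^Tp\int_\tau^t(\theta_j-\phi_j)^Tv. \tag{10}
$$

Consider an index with $c_j^Tp\ne0$. By Lemma 1(c) and (8), $c_j^Tz$ has the sign of $c_j^Tp$ throughout $I$, and $|c_j^Tz|\ge\mu R\|c_j\|/2$. Thus $g_j=c_j^Tp/c_j^Tz$ satisfies

$$
0<g_j\le\frac3{\mu R},\qquad \int_I|\dot g_j|\le\frac6{(\mu R)^2}\int_I\|\dot z\|=\frac3{\mu R}.
$$

Let $q_j=\frac12\|\theta_j-\phi_j\|^2\le D^2/2$. By (1) and (6), $\dot q_j\le-\gamma(c_j^Tz)(\theta_j-\phi_j)^Tv$. Multiplying by $g_j/\gamma$ and integrating by parts gives

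$$
c_j^Tp\int_\tau^t(\theta_j-\phi_j)^Tv\le-\frac1\gamma\int_\tau^tg_j\dot q_j\le\frac{3D^2}{\mu\gamma R}. \tag{11}
$$

Lemma 1(a) and the choice of $t$ imply $p^T(z(t)-z(\tau))\ge0$. Combining this with (6) and (9)–(11), we obtain, for every $\tau\in I$,

$$
\frac a2R(t-\tau)+\delta\|V(\tau)\|\le\frac32\bar L(t-\tau)+\frac{3mD^2}{\mu\gamma R}. \tag{12}
$$

(a) Let $H$ be the maximum of $\|E(\theta)v\|$ over $\theta\in\mathcal C$, $v\in\Omega_v$ and diagonal $0\le\Lambda\le I_m$. From (6), $\|z\|\le(H+\bar L)/a$. Hence $\|\dot z\|\le S:=(1+\|\tilde A\|/a)(H+\bar L)$, and (8) gives $T\ge\mu R/(2S)$. Taking $\tau=t-T$ in (12) yields

$$
R\le\frac{3\bar L}a+\frac{C_0^3}{\gamma R^2},\qquad C_0^3=\frac{12mD^2S}{a\mu^2}.
$$

Either $R\le C_0\gamma^{-1/3}$, or the last term of this inequality is at most $C_0\gamma^{-1/3}$. In both cases (7) follows.

(b) Below, $C$ denotes constants independent of $\gamma$, $v$ and $t$. Inequality (12) gives $T\le C/(\gamma R^2)$ and $\sup_I\|V\|\le C/(\gamma R)$. Taylor's formula and Markov's polynomial inequality, applied to $V$ on subintervals of length $h\le T$, give

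$$
\sup_I\|v\|\le C\big(h^{-1}\sup_I\|V\|+h^k\big).
$$

Choose $h=\min\{T,(\gamma R)^{-1/(k+1)}\}$. By (6) and (8),

$$
R\le C\big(RT+T\sup_I\|v\|\big)\le C\left(\frac1{\gamma R}+\frac{(\gamma R)^{-k/(k+1)}}{\gamma R^2}\right).
$$

Thus $\gamma R^2\le C$ or $\gamma^{2k+1}R^{4k+3}\le C$. Since $\sigma_k<1/2$ and $\gamma\ge1$, both imply $R\le C\gamma^{-\sigma_k}$. ∎

The next theorem shows that the absence of an ideal parameter always has this cost.

**Theorem 2.** Suppose that the allocator is not matched, $\bar d=0$ and $k\ge0$. There is $c>0$ with the following property. For every sufficiently large $\gamma$, some smooth periodic command in $\mathcal V_k$ gives

$$
\limsup_{t\to\infty}\|e(t)\|\ge c\,\gamma^{-\sigma_k}
$$

from every initial condition.

**Proof.** *Step 1: the command.* Take $J$ and $\xi$ from Lemma 2. By compactness, there is $\delta_0>0$ with $\|E\xi\|\ge\delta_0$ on $\mathcal G(J)$.

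Write $J=\sum_l\zeta_l(f_lh_l^T-h_lf_l^T)$, where $l=1,2,\dots$ runs over a finite range, $\zeta_l>0$, and the vectors $f_l,h_l$ are orthonormal. Define

$$
W(\tau)=\sum_l\sqrt{2\zeta_l/l}\,(f_l\cos l\tau+h_l\sin l\tau),\qquad w=W'.
$$

Then $w^TW=0$, and the mean of $Ww^T$ over a period is $J$. We use the command

$$
v(t)=\eta\xi+\alpha w(\omega t),\qquad \alpha=\omega^{-k},\quad\omega\ge1. \tag{13}
$$

Positive scaling of $J$ does not change $\mathcal G(J)$. We scale it so that (13) belongs to $\mathcal V_k$ for all small $\eta>0$ and all $\omega\ge1$. From now on, $W$ and $w$ are evaluated at $\omega t$.

Let $\epsilon=\limsup_t\|z(t)\|$, and suppose that $\epsilon\le\eta\le\alpha$. Let $\mathcal M[f]$ be a fixed generalized (Banach) limit of the averages $T^{-1}\int_0^Tf$. It is linear and positive, it ignores finite time intervals, and it vanishes on derivatives of bounded Lipschitz functions. Put $E=E(\theta(t))$ and $\bar E=\mathcal M[E]\in\mathcal K$. The constants in Steps 2 and 3 do not depend on $\gamma,\eta,\omega$ or the initial condition.

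*Step 2: the mean matrix nearly belongs to $\mathcal G(J)$.* For $\phi\in\mathcal C$ and $F=E(\phi)$, (6) gives

$$
\frac d{dt}\Big(\frac{\|z\|^2}2+\sum_j\frac{\lambda_j\|\theta_j-\phi_j\|^2}{2\gamma}\Big)
=z^T\tilde Az+z^TFv-\frac1\gamma\sum_j\lambda_jn_j^T(\theta_j-\phi_j). \tag{14}
$$

Taking means and using (1),

$$
0\le\mathcal M\Big[\sum_j\lambda_jn_j^T(\theta_j-\phi_j)\Big]\le\gamma\,\mathcal M[z^TFv]. \tag{15}
$$

Integrate by parts and substitute $\dot z=\tilde Az+\eta E\xi+\alpha Ew$. This gives

$$
\begin{aligned}
\mathcal M[z^TFv]&=O(\epsilon\eta)-\frac\alpha\omega\mathcal M[\dot z^TFW]\\
&=-\frac{\alpha^2}\omega\mathcal M\big[\mathrm{tr}(E^TFWw^T)\big]+O\Big(\epsilon\eta+\frac{\alpha\eta}\omega\Big).
\end{aligned}
$$

The function $Ww^T-J$ has a time antiderivative of size $O(1/\omega)$. Also $\mathcal M[\|\dot E\|]=O(\gamma\epsilon\alpha)$ by (1). A second integration by parts therefore replaces $Ww^T$ by $J$, with an error $O(\gamma\epsilon\alpha/\omega)$ in the mean of the trace. Since $-\mathrm{tr}(\bar E^TFJ)=\langle\bar EJ,F\rangle$,

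$$
\frac\omega{\alpha^2}\mathcal M[z^TFv]=\langle\bar EJ,F\rangle+O(\Delta),\qquad
\Delta=\frac{\epsilon\eta\omega}{\alpha^2}+\frac\eta\alpha+\frac{\gamma\epsilon\alpha}\omega. \tag{16}
$$

Together with (15), this proves

$$
\langle\bar EJ,F\rangle\ge-C\Delta\qquad\text{for all }F\in\mathcal K. \tag{17}
$$

*Step 3: the mean matrix nearly annihilates $\xi$.* Choose $\phi$ so that each $\mathcal C_j$ contains a ball of radius $r_0>0$ about $\phi_j$. Then (1) implies $n_j^T(\theta_j-\phi_j)\ge r_0\|n_j\|$. By (15) and (16),

$$
\mathcal M\Big[\sum_j\lambda_j\|n_j\|\Big]\le C\,\frac{\gamma\alpha^2}\omega(1+\Delta). \tag{18}
$$

Taking the mean of the first equation in (6) and integrating by parts gives

$$
\eta\bar E\xi=-\tilde A\,\mathcal M[z]+\frac\alpha\omega\mathcal M[\dot EW].
$$

Because $w^TW=0$,

$$
\dot EW=-\sum_j\lambda_jc_j\big(\gamma\eta\,(c_j^Tz)\,\xi^TW+n_j^TW\big).
$$

Using (18), we find a constant $C_*$ such that

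$$
\|\bar E\xi\|\le C_*\left(\frac\epsilon\eta+\frac{\gamma\epsilon\alpha}\omega+\frac{\gamma\alpha^3}{\omega^2\eta}(1+\Delta)\right). \tag{19}
$$

*Step 4: the scaling.* Fix $\omega_0\ge1$ with $C_*\omega_0^{-(3k+2)}<\delta_0$, and choose

$$
\eta=\gamma^{-\sigma_k},\qquad\omega=\omega_0\gamma^{2/(4k+3)}.
$$

Direct substitution gives

$$
\frac{\epsilon\eta\omega}{\alpha^2}=\omega_0^{2k+1}\frac\epsilon\eta,\qquad
\frac\eta\alpha=\omega_0^k\gamma^{-1/(4k+3)},\qquad
\frac{\gamma\epsilon\alpha}\omega=\omega_0^{-k-1}\frac\epsilon\eta,\qquad
\frac{\gamma\alpha^3}{\omega^2\eta}=\omega_0^{-(3k+2)}.
$$

If the theorem were false, there would be solutions with $\gamma\to\infty$ and $\epsilon/\eta\to0$. Along this sequence, $\epsilon\le\eta\le\alpha$ holds eventually and $\Delta\to0$. A limit point $E_\infty$ of the matrices $\bar E$ belongs to $\mathcal G(J)$ by (17). It satisfies $\|E_\infty\xi\|<\delta_0$ by (19), which is a contradiction. ∎

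We can now classify the worst-case error. The notation $\asymp$ means upper and lower bounds with positive constant factors, for all large $\gamma$.

**Theorem 3.** For the allocator (5), exactly one of the following holds.

(i) It is matched, and $\mathcal E_k(\gamma)=0$ for all $k$ and $\gamma$.

(ii) It is pointwise matched but not matched, and $\mathcal E_0(\gamma)\asymp\gamma^{-1/3}$. If pointwise matching is strict, then $\mathcal E_k(\gamma)\asymp\gamma^{-\sigma_k}$ for every $k$.

(iii) It is not pointwise matched, and $\inf_{\gamma>0}\mathcal E_k(\gamma)>0$ for every $k$.

**Proof.** Case (i) is the classical one. Identity (14) with $F=0$ gives $z\in L_2$. Since $\dot z$ is bounded, $z\to0$. Case (ii) follows from Theorems 1 and 2.

In case (iii), homogeneity provides $v_0\in\Omega_v$ with $0\notin\mathcal Kv_0$. For the constant command $v_0$, the mean of (6) is $\tilde A\mathcal M[z]=-\bar Ev_0$. Hence $\limsup_t\|z\|\ge\mathrm{dist}(0,\mathcal Kv_0)/\|\tilde A\|$. ∎

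**Remark 1.** The argument for (iii) applies to every update law that keeps $\theta$ in $\mathcal C$. Thus, whenever any such law can make the worst-case error arbitrarily small, the gradient law (5) can do so.

**Remark 2.** A projection with a tolerance, as in [1], satisfies (1) for an inner set $\mathcal C$ and keeps $\theta$ in a larger compact convex set $\mathcal C^+$. Theorem 1 remains valid, with matching tested on $\mathcal C$ and with $D,H$ computed on $\mathcal C^+$.

Theorem 2 remains valid if $\mathcal C^+$ lies in a sufficiently small neighborhood of $\mathcal C$. Indeed, compactness then keeps $\|E\xi\|$ bounded away from zero for all $E\in E(\mathcal C^+)$ that satisfy the inequalities in (2), and the proof is otherwise unchanged.

## 4 Choice of the Projection Set

The design in [1] first computes the set

$$
\Omega_\theta=\{\theta:\ \theta^Tv\in\Omega_u\text{ for all }v\in\Omega_v\},
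$$

and then projects onto a box inside it. The set $\Omega_\theta$ is itself an admissible projection set. It is the product of the convex bodies $\{\phi_j:|\phi_j^Tv|\le u_{\max,j}\text{ for all }v\in\Omega_v\}$.

**Theorem 4.**

(a) If $\mathcal C$ is a box, pointwise matching implies matching. Hence case (ii) of Theorem 3 cannot occur with element-wise projection.

(b) If $\mathcal C=\Omega_\theta$, the actuators never saturate, and the allocator is pointwise matched if and only if

$$
\Omega_v\subset B\Lambda\Omega_u. \tag{20}
$$

It is strictly pointwise matched if and only if $\Omega_v$ lies in the interior of $B\Lambda\Omega_u$.

**Proof.** (a) For each $i$, choose a matrix in $\mathcal C$ that allocates the $i$th coordinate vector exactly. Only its $i$th row is used for this command. Assemble these $r$ rows into one matrix. It belongs to the box and is ideal.

(b) Let $v$ lie on the boundary of $\Omega_v$. Choose a supporting vector $\psi$ with $\psi^Tv=1$ and $|\psi^Tv'|\le1$ for $v'\in\Omega_v$. For each $u\in\Omega_u$, the matrix $\theta=\psi u^T$ belongs to $\Omega_\theta$ and satisfies $\theta^Tv=u$. Therefore

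$$
\mathcal Kv=P^{1/2}(B\Lambda\Omega_u-v).
$$

Both equivalences follow by homogeneity, convexity and compactness. ∎

Condition (20) says that the faulty actuators can produce every allowed command. It is necessary for exact allocation by any rule, including a nonlinear rule that knows $\Lambda$.

The next lemma measures the gap between (20) and matching. Let $\varsigma$ be uniformly distributed on $\{-1,1\}^r$, and put $\kappa_r=\mathbb E|\varsigma_1+\dots+\varsigma_r|$. Thus $\kappa_2=1$, $\kappa_3=3/2$ and $\kappa_r\sim\sqrt{2r/\pi}$. This is Grünbaum's projection constant of $\ell_1^r$ [16], and the proof is the classical averaging argument. In this setting, matching is the linear test for zonotope containment of [17], whose loss is bounded by $\sqrt r$ in [18, Theorem 15].

**Lemma 3.** Let $\Omega_v=\prod_i[-M_i,M_i]$ and $\mathcal C=\Omega_\theta$. If $\kappa_r\Omega_v\subset B\Lambda\Omega_u$, the allocator is matched. No smaller constant has this property for all $B$ and $\Lambda$.

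**Proof.** Rescale so that $M_i=u_{\max,j}=1$. Each $\mathcal C_j$ is then the unit $\ell_1$ ball.

Choose $u(\varsigma)\in\kappa_r^{-1}\Omega_u$ with $B\Lambda u(\varsigma)=\varsigma$, and put $\theta=\mathbb E[\varsigma\,u(\varsigma)^T]$. Then $B\Lambda\theta^T=I_r$. For each vertex $v$ of the cube, $|\theta_j^Tv|\le\mathbb E|\varsigma^Tv|/\kappa_r=1$. Hence $\theta\in\Omega_\theta$.

For sharpness, let the columns of $B$ be the $m=2^{r-1}$ sign vectors with last entry $1$, and let $\Lambda=\lambda I_m$. For a vertex $v$, symmetry gives

$$
\sum_jb_j\,\mathrm{sign}(b_j^Tv)=\frac{m\kappa_r}r\,v,\qquad\sum_j|b_j^Tv|=m\kappa_r .
$$

The largest multiple of $\Omega_v$ in $B\Lambda\Omega_u$ is therefore $(\lambda m\kappa_r/r)\Omega_v$.

An ideal parameter requires $r=\lambda\sum_jb_j^T\theta_j\le\lambda m$. Conversely, $\theta=B/(\lambda m)$ is ideal and admissible when $\lambda\ge r/m$. Letting $\lambda\uparrow r/m$ proves sharpness. ∎

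## 5 Controller Design

Theorem 1(a) permits discontinuous commands, so it applies directly to the sliding mode controller of [1]. We keep the structural assumptions made there.

**Assumption 1.** The state splits as $x=(x^{(1)},x^{(2)})$ with $x^{(2)}\in\mathbb R^r$, $B_v=[0\ \ I_r]^T$, and the block $A_{1,1}$ is Hurwitz. The command set is $\Omega_v=\prod_i[-M_i,M_i]$.

Let $x_d$ be a continuously differentiable desired trajectory with $x_d(0)=x^{(2)}(0)$, such as the one defining the sliding surface in [1]. Put $s=x^{(2)}-x_d$, and let $A_2$ contain the last $r$ rows of $A$. The control law is

$$
v=\mathrm{sat}\big(\dot x_d-A_2x-\rho\,\mathrm{sign}(s)\big), \tag{21}
$$

where $\mathrm{sat}$ clips to $\Omega_v$. When $s_i=0$, its sign may be any measurable selection from $[-1,1]$.

Let $x^0$ be the trajectory from $x(0)$ on which $s\equiv0$, and let $v^0=\dot x_d-A_2x^0$. Since $A_{1,1}$ is Hurwitz, there is $G$ such that

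$$
\|A_2(x-x^0)(t)\|_\infty\le G\sup_{[0,t]}\|s\|_\infty. \tag{22}
$$

**Theorem 5.** Let Assumption 1 and (20) hold, with $\mathcal C=\Omega_\theta$, $e(0)=0$ and $\|P^{1/2}\bar d\|\le\bar L$. Put $\bar e=\|P^{-1/2}\|(3\bar L/a+C_0\gamma^{-1/3})$, and suppose that

$$
\rho\ge\|A_m\|\bar e,\qquad\sup_t|v_i^0(t)|+\rho+2G\bar e<M_i\quad\text{for all }i. \tag{23}
$$

Along every solution of (4), (5) and (21), neither $u$ nor $v$ saturates, $x-x^0$ is bounded, and $\|s(t)\|_\infty\le2\bar e$ for all $t\ge0$.

**Proof.** Since $v\in\Omega_v$, Theorems 1 and 4 give $u\in\Omega_u$ and $\|e\|\le\bar e$. While the saturation in (21) is inactive, (4) and (5) imply

$$
\frac d{dt}(s-e)=-\rho\,\mathrm{sign}(s)-A_me .
$$

If $|s_i-e_i|>\bar e$, then $s_i$ has the sign of $s_i-e_i$, and (23) prevents $|s_i-e_i|$ from increasing. Since $s(0)=e(0)=0$, we obtain $|s_i-e_i|\le\bar e$, and hence $|s_i|\le2\bar e$.

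By (22), the strict inequality in (23) and the continuity of $s$, the saturation never becomes active. Boundedness of $x-x^0$ follows because $A_{1,1}$ is Hurwitz. ∎

**Remark 3.** The design in [1] keeps $s$ exactly zero, but requires every parameter in the box to produce a small enough allocation error. Theorem 5 drops this requirement and accepts a tracking error of at most $2\bar e$. When $\bar d=0$ and $v^0$ stays uniformly inside $\Omega_v$, (23) holds for large $\gamma$ with $\rho=\|A_m\|\bar e$. The tracking error is then $O(\gamma^{-1/3})$, uniformly over all faults satisfying (20).

## 6 Example

Consider three axes and four actuators with columns $b_j=(\pm1,\pm1,1)^T$. Let $\Omega_u$ and $\Omega_v$ be unit cubes, $\Lambda=\lambda I_4$, $A_m=-I_3$ and $P=I_3$. Theorems 3 and 4 and the proof of Lemma 3 give the following values of $\mathcal E_0(\gamma)$.

| Remaining effectiveness | Projection onto $\Omega_\theta$ | Any box inside $\Omega_\theta$ |
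|---|---|---|
| $3/4\le\lambda\le1$ | zero | zero if the box contains an ideal parameter |
| $1/2\le\lambda<3/4$ | $\asymp\gamma^{-1/3}$ | bounded away from zero |
| $\lambda<1/2$ | bounded away from zero | bounded away from zero |

Projection onto $\Omega_\theta$ therefore tolerates a loss of 50%, whereas no box tolerates more than 25%. For $1/2<\lambda<3/4$, rate-limited commands give $\mathcal E_1(\gamma)\asymp\gamma^{-3/7}$. By Theorem 4(b) and compactness of $\mathcal K$, these rates persist under small perturbations of $B$ and $\Lambda$.

The command in Theorem 2 can be identified explicitly. Let $1/2\le\lambda<3/4$, and take

$$
\xi=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad J=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix}.
$$

The matrices $\theta_\pm=(J^TJ\pm J)^TB/(4\lambda)$ have columns of $\ell_1$ norm $1/(2\lambda)\le1$. They are therefore admissible, and $E(\theta_\pm)=\pm J-\xi\xi^T$. Testing (2) with them shows that $E_{11}+E_{22}=0$ on $\mathcal G(J)$. Every $E\in\mathcal K$ also satisfies $\mathrm{tr}\,E\le4\lambda-3<0$. Hence $E_{33}<0$ on $\mathcal G(J)$, as Lemma 2 requires.

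For $k=0$, the command (13) is thus a circular roll–pitch oscillation at a frequency of order $\gamma^{2/3}$, together with a yaw bias of order $\gamma^{-1/3}$. Informally, adapting to the oscillation uses the parameter range that is needed to deliver the bias.

## 7 Summary

Without disturbances, the worst-case filtered error of the projected allocator vanishes with increasing gain exactly when each command can be served by some admissible parameter. If no single parameter serves all commands, the exact rate is $\gamma^{-1/3}$ for measurable commands. Under strict pointwise matching, it is $\gamma^{-(2k+1)/(4k+3)}$ for commands with a bounded $k$th derivative. Projection onto $\Omega_\theta$ extends the tolerated faults to the physical limit (20), while element-wise projection requires an ideal parameter.

The bounds concern the filtered error and closed loop tracking, not the instantaneous difference $B\Lambda u-v$. Actuator dynamics and measurement noise, which limit the usable gain in practice, are not modeled. One borderline rate is left open. For $k\ge1$, in case (ii) of Theorem 3 without strictness, we have shown only that $c\gamma^{-\sigma_k}\le\mathcal E_k(\gamma)\le C\gamma^{-1/3}$.

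## References

[1] S. S. Tohidi, Y. Yildiz and I. Kolmanovsky. Model reference adaptive control allocation for constrained systems with guaranteed closed loop stability. arXiv:1909.10036, 2019.

[2] T. A. Johansen and T. I. Fossen. Control allocation: a survey. *Automatica*, 49(5):1087–1103, 2013.

[3] W. C. Durham. Constrained control allocation. *Journal of Guidance, Control, and Dynamics*, 16(4):717–725, 1993.

[4] J. Tjønnås and T. A. Johansen. Adaptive control allocation. *Automatica*, 44(11):2754–2765, 2008.

[5] S. S. Tohidi and Y. Yildiz. Handling actuator magnitude and rate saturation in uncertain over-actuated systems: A modified projection algorithm approach. arXiv:2009.03024.

[6] C. Cao and N. Hovakimyan. Guaranteed transient performance with $\mathcal L_1$ adaptive controller for systems with unknown time-varying parameters: Part I. arXiv:math/0608393, 2006.

[7] V. H. P. Rodrigues and T. R. Oliveira. Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree. arXiv:2612.00630, 2026.

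[8] L. Hsu and R. R. Costa. B-MRAC: Global exponential stability with a new model reference adaptive controller based on binary control theory. *Control Theory and Advanced Technology*, 10, 1994.

[9] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

[10] G. M. Graf. Asymptotic completeness for $N$-body short-range quantum systems: A new proof. *Communications in Mathematical Physics*, 132:73–101, 1990.

[11] D. Yafaev. Radiation conditions and scattering theory for $N$-particle Hamiltonians. *Communications in Mathematical Physics*, 154:523–554, 1993.

[12] H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In *IEEE Conference on Decision and Control*, 1991.

[13] M. K. Fort, Jr. Points of continuity of semi-continuous functions. *Publicationes Mathematicae Debrecen*, 2:100–102, 1951.

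[14] J. D. Moore. Submanifolds of constant positive curvature I. *Duke Mathematical Journal*, 44:449–484, 1977.

[15] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] B. Grünbaum. Projection constants. *Transactions of the American Mathematical Society*, 95:451–465, 1960.

[17] S. Sadraddini and R. Tedrake. Linear encodings for polytope containment problems. In *IEEE Conference on Decision and Control*, 2019.

[18] A. Kulmburg, L. Schäfer and M. Althoff. Approximability of the containment problem for zonotopes and ellipsotopes. arXiv:2404.11185, 2024.
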